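# Causal Effect Identification from Cluster-Level Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster DAGs (C-DAGs) describe a causal system through edges between groups of variables, sparing the analyst a judgment on every pair. The price is that an effect identifiable in the underlying diagram may be non-identifiable in the C-DAG. In this paper, we ask how much cluster-level information is needed to lose nothing. An expert is shown partitions of $n$ variables into at most $m$ clusters and returns, for each, the graph over the clusters. We give a randomized procedure that always decides identifiability in the unknown diagram and returns an estimand whenever one exists. It uses $O((kn/m)\log^3 n)$ queries in expectation, where $k$ is at most the number of mediators and outcomes. With yes/no questions about one cluster edge at a time, $O(kn\log^2 n)$ suffice. These bounds are optimal up to polylogarithmic factors whenever $k$ or $m$ is bounded, the second even against arbitrary yes/no questions. Finally, if the partitions must be acyclic, or must be chosen in advance, then $\Theta((n/m)^2)$ queries are needed already for $k=1$. That many suffice to elicit the entire diagram.

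## 1 Introduction

The ID algorithm determines from a causal diagram whether an effect $P(\mathbf y\mid do(\mathbf x))$ can be computed from observational data (Tian and Pearl 2002; Shpitser and Pearl 2006; Huang and Valtorta 2006). Its input is expensive, since a diagram over $n$ variables records on the order of $n^2$ judgments. Anand et al. (2023) introduced C-DAGs to reduce this burden. A clinician may state, for instance, that no laboratory value directly affects any demographic attribute, and thereby settle many pairs at once.

Anand et al. proved that ID is sound and complete for the class of diagrams compatible with a C-DAG. When it fails, however, the analyst learns only that the effect is non-identifiable in *some* member of that class. The natural response is to regroup the variables and consult the expert again. Must this process end with a judgment on every pair, or can cluster-level information recover the full power of ID at a lower cost?

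We show that it can. Our contributions are as follows.

1. We formalize identification from *cluster queries* (*Definition 1*). We show that $O(kn\log^2 n)$ yes/no questions suffice for sound and complete identification, however dense the diagram is (*Theorem 1*). Here $k$ is at most the number of mediators and outcomes, and does not count pre-treatment covariates.
2. We show that $O((kn/m)\log^3 n)$ graphs over at most $m$ clusters suffice (*Theorem 2*).
3. We prove that $\Omega(n(k+\log n))$ yes/no questions of any kind are necessary, and that $\Omega(n/m)$ graphs over $m$ clusters are necessary (*Theorem 3*).
4. We prove that the saving requires both adaptivity and partitions that create cycles (*Theorem 4*).

| Access to the diagram | Lower bound | Upper bound |
|---|---|---|
| One pair of variables at a time | $\Omega(n^2)$ | $O(n^2)$ |
| One pair of clusters at a time | $\Omega(n\log n)$ | $O(n\log^2 n)$ |
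| $m$ clusters, acyclic, causal order given | $\Omega((n/m)^2)$ | $O((n/m)^2)$ |
| $m$ clusters, chosen in advance | $\Omega((n/m)^2)$ | $O((n/m)^2)$ |
| $m$ clusters, unrestricted | $\Omega(n/m)$ | $O((n/m)\log^3 n)$ |

*Table 1: Number of queries for complete identification when $k=1$.*

### Related work

Tikka, Helske, and Karvanen (2023) and Nykänen et al. (2026) give conditions under which clustering preserves both identifiability and non-identifiability. These conditions concern the underlying diagram, which for us is unknown and arbitrary. Yvernes et al. (2025) develop a calculus for one fixed cluster graph that may contain cycles. The closest work in purpose is that of Guo and Zhao (2023), who interactively elicit only what is needed to select confounders. Their procedure is complete for covariate adjustment, whereas ours covers every identifiable effect.

Our yes/no questions are the bipartite independent set queries of Beame et al. (2018). A spanning forest can be found with nearly linearly many such queries; Assadi, Chakrabarty, and Khanna (2021) study this problem and show that adaptivity is needed for it. ID, however, may alternate between ancestral sets and connected components on the order of $n$ times. Applying those algorithms at each step therefore saves nothing in the worst case. To our knowledge, no subquadratic query bound for complete identification was known, even for $k=1$.

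We borrow three techniques. Keeping a random neighbor as a witness is common in dynamic graph algorithms (e.g., Baswana, Khurana, and Sarkar 2012). Our Lemma 3 is a vertex-sampling argument in the spirit of Karger, Klein, and Tarjan (1995). Lemma 6 uses standard group-testing decoders (Aldridge, Baldassini, and Johnson 2014).

## 2 Preliminaries

**Notation.** A causal diagram $G$ is an acyclic directed mixed graph over a set $\mathbf V$ of $n\ge2$ variables. We write $G[\mathbf S]$ for an induced subgraph. Variables joined by a bidirected edge are *siblings*, and the connected components under such edges are *c-components*. The sets $An(\cdot)$ and $De(\cdot)$ include their arguments. Throughout, $\mathbf X$ and $\mathbf Y$ are disjoint nonempty sets of treatments and outcomes. Constants in asymptotic bounds are absolute.

**Models and estimands.** In a structural causal model (SCM) with diagram $G$, each variable is a function of its parents, a private noise, and one latent variable for each incident bidirected edge. Noises and latent variables are independent, and a function may ignore some arguments. Observed variables have finite domains and a positive joint distribution. An *estimand for $G$* is any function of the observational distribution that equals $P(\mathbf y\mid do(\mathbf x))$ in every such SCM. The effect is *identifiable* if an estimand exists.

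**Identification.** Let $Q[\mathbf S]=P(\mathbf s\mid do(\mathbf v\setminus\mathbf s))$, so that $Q[\mathbf V]=P(\mathbf v)$. Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G[\mathbf V\setminus\mathbf X]$. We use four published facts. The first three are from Tian (2002), and the last is from Shpitser and Pearl (2006) and Huang and Valtorta (2006).

- **(F1)** $P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf d\setminus\mathbf y}\prod_{\mathbf R}Q[\mathbf R]$, where $\mathbf R$ ranges over the c-components of $G[\mathbf D]$.
- **(F2)** If $V\in\mathbf S$ has no child in $\mathbf S$, then $Q[\mathbf S\setminus\{V\}]=\sum_vQ[\mathbf S]$.
- **(F3)** Fix a topological order, and let $Q_V$ be $Q[\mathbf S]$ summed over the variables of $\mathbf S$ that come after $V$. If $\mathbf T$ is a union of c-components of $G[\mathbf S]$, then $Q[\mathbf T]=\prod_{V\in\mathbf T}\big(Q_V/\sum_vQ_V\big)$.
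- **(F4)** Let $\mathbf R$ be a c-component of $G[\mathbf D]$ and let $\mathbf S\supsetneq\mathbf R$. If $G[\mathbf S]$ is a single c-component in which every variable has a directed path to $\mathbf R$, then the effect is not identifiable.

We call a c-component of $G[\mathbf D]$ *affected* if it contains a descendant of $\mathbf X$. Let $k$ be the number of affected components, or $1$ if there is none. Each affected component contains a variable outside $\mathbf X$ on a directed path from $\mathbf X$ to $\mathbf Y$. Hence $k$ is at most the number of mediators and outcomes.

## 3 Cluster Queries: Definition and Properties

**Definition 1 (Cluster queries).** An *$m$-cluster query* is a partition $\mathbf C$ of $\mathbf V$ into at most $m$ clusters. Its answer is the graph $G_{\mathbf C}$ of Anand et al. (2023): for distinct clusters, it contains $\mathbf A\to\mathbf B$ (respectively $\mathbf A\leftrightarrow\mathbf B$) exactly when $G$ has such an edge from a member of $\mathbf A$ to a member of $\mathbf B$. The query is *admissible* if $G_{\mathbf C}$ has no directed cycle, that is, if it is a C-DAG.

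An *edge question* names disjoint sets $\mathbf A,\mathbf B$ and asks either whether $\mathbf A\to\mathbf B$ or whether $\mathbf A\leftrightarrow\mathbf B$. One 3-cluster query answers it.

**Problem Statement:** Given $\mathbf V,\mathbf X,\mathbf Y$ and query access to $G$, return an estimand for $G$ if the effect is identifiable, and FAIL otherwise. How many queries are needed?

**Remark 1.** Our procedures are always correct, and their randomness affects only the cost. Their output is therefore correct for every diagram consistent with the answers. Unlike the class represented by one C-DAG, this class never mixes identifiable and non-identifiable diagrams.

**Remark 2.** An uncertain expert may answer according to a fixed acyclic supergraph of $G$. Any estimand returned remains valid for $G$, and completeness then refers to the supergraph.

Both procedures implement the following schedule for the deletions allowed by (F2) and (F3). Here $\mathbf R\subseteq\mathbf S$ is connected by bidirected edges and $1\le b\le n$. A *small deletion* removes either a variable of $\mathbf S\setminus\mathbf R$ with no child in $\mathbf S$, or a c-component of $G[\mathbf S]$ that avoids $\mathbf R$ and has at most $b$ variables.

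> **Algorithm 1: Prune$(\mathbf S,\mathbf R,b)$.** Repeat the following *phase* until one deletes nothing, and return $\mathbf S$.
>
> 1. Delete every c-component of $G[\mathbf S]$ that avoids $\mathbf R$.
> 2. While this step has deleted fewer than $b$ variables and a small deletion is available, perform the first one in a fixed enumeration.

A *directed pruning* omits all deletions of c-components and allows any $\mathbf R\subseteq\mathbf S$.

**Lemma 1 (Number of phases).** *A pruning of either kind ends within $2n/b+2$ phases, at a set where none of its deletions applies.*

**Lemma 2 (Reduction to pruning).** *The problem is solved by three directed prunings (one with arrows reversed), one computation of the c-components of an induced subgraph, and at most $k$ prunings.*

Algorithm 1 is deterministic, so the sets it visits depend only on $G$ and its arguments. We use randomness solely to choose the edges that witness that a variable cannot yet be deleted. All proofs are in the Appendix.

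## 4 Identification with Edge Questions

Give each variable an independent priority $\pi(V)$, uniform on $(0,1)$. The *weight* of a bidirected edge is the pair (smaller priority, larger priority) of its endpoints, compared lexicographically. Let $T(\mathbf S)$ be the minimum spanning forest of the bidirected edges of $G[\mathbf S]$.

Deleting one variable can destroy most of this forest. Over a whole pruning, however, few edges are ever needed.

**Lemma 3 (Stability of spanning forests).** *Let $\mathbf S_0\supseteq\dots\supseteq\mathbf S_r$ be fixed independently of $\pi$. Every edge of $T(\mathbf S_t)$ with both endpoints in $\mathbf S_{t+1}$ belongs to $T(\mathbf S_{t+1})$, and*
$$\mathbb E\,\Big|\bigcup_tT(\mathbf S_t)\Big|\le2n(1+\ln n).$$

A *search* on $\mathbf A\subseteq\mathbf S$ returns the lightest bidirected edge between $\mathbf A$ and $\mathbf S\setminus\mathbf A$, or reports that there is none. A *round* is a collection of searches on disjoint subsets of the same $\mathbf S$.

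**Lemma 4 (Maintaining c-components).** *All executions of Step 1 in one pruning take $O((n/b)\log n)$ rounds, containing $O(n\log n)$ searches in expectation. The c-components of a single induced subgraph take $O(\log n)$ rounds and $O(n)$ searches.*

**Theorem 1 (Soundness and completeness with edge questions).** *There is a randomized procedure that, for every diagram $G$, returns an estimand if $P(\mathbf y\mid do(\mathbf x))$ is identifiable in $G$ and returns FAIL otherwise. It asks $O(kn\log^2n)$ edge questions in expectation. It needs neither $k$ nor a topological order as input.*

## 5 Identification with $m$ Clusters

A larger query answers many edge questions at once. The difficulty is that pruning is sequential, as each deletion may be enabled by the previous one. We overcome this by looking ahead. A variable with $2b$ known children cannot become childless within one execution of Step 2, and a variable with $2b$ known siblings cannot fall into a small c-component. For all other variables, we can afford to learn the full list of children or siblings.

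In the next two lemmas, $5\le m\le n$ and $b=\lfloor(m-2)/3\rfloor$. The word *neighbor* stands for any one of child, parent, or sibling.

**Lemma 5 (Parallel searches).** *Any $b$ searches of one round can be carried out with $O(\log^2n)$ $m$-cluster queries.*

**Lemma 6 (Parallel listing).** *Let $\mathbf A,\mathbf B\subseteq\mathbf V$ with $|\mathbf A|\le b$, and let $d\ge b$ be an integer. With $O((d/b)\log n)$ $m$-cluster queries, a randomized procedure either correctly lists the neighbors in $\mathbf B$ of each member of $\mathbf A$, or aborts. If each list has at most $d$ entries, it aborts with probability at most $n^{-8}$.*

**Theorem 2 (Soundness and completeness with $m$ clusters).** *For every $3\le m\le n$, the task of Theorem 1 can be accomplished, always correctly, with $O((kn/m)\log^3n)$ $m$-cluster queries in expectation.*

## 6 Limits of Cluster Queries

The lower bounds hold for a single treatment and a single outcome, for all sufficiently large $n$. They apply even to procedures that err with probability $1/3$ on each diagram. Cost is the expected number of queries on the worst diagram of the stated class.

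**Theorem 3 (Lower bounds).** *Let $1\le k\le n$. On diagrams with at most $k$ affected components, the problem requires*

*(a) $\Omega(n(k+\log n))$ yes/no questions, even if arbitrary questions about $G$ are allowed;*

*(b) $\Omega\big(n/m+n(k+\log n)/m^2\big)$ $m$-cluster queries.*

By part (a), no other vocabulary of yes/no questions improves on cluster edges by more than a factor of $O(\log^2n)$. For bounded $k$, the factor is $O(\log n)$.

**Theorem 4 (Necessity of cycles and adaptivity).** *Let $5\le m\le n$. On diagrams with $k=1$, the number of $m$-cluster queries needed is $\Theta((n/m)^2)$ under either of the following restrictions:*

*(a) every query is admissible, a topological order being given for free;*

*(b) a fixed number of queries is chosen before any answer is seen.*

*The lower bounds hold even for deciding identifiability, while $O((n/m)^2)$ queries of either kind reveal all of $G$. Edge questions about pairs of single variables cost $\Theta(n^2)$.*

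### Example: a diagram with no useful C-DAG

The following diagram $G^*$ extends the napkin graph (Pearl and Mackenzie 2018). Order $2h$ covariates as
$$W_1,Z_1,W_2,Z_2,\dots,W_h,Z_h,$$
and draw an arrow from each to all later ones. Add $X\to Y$ and, for every $i$, the edges $Z_i\to X$, $W_i\leftrightarrow X$, and $W_i\leftrightarrow Y$. Finally, make any two members of $\mathbf W$ siblings, and likewise for $\mathbf Z$.

Here $\mathbf D=\{Y\}$ and $k=1$. We may delete the c-component $\mathbf Z$, then $W_h,\dots,W_1$, and then $X$. For any fixed $\mathbf z$, this gives
$$P(y\mid do(x))=\frac{\sum_{\mathbf w}P(x,y\mid\mathbf w,\mathbf z)\prod_iP(w_i\mid w_{<i},z_{<i})}{\sum_{\mathbf w}P(x\mid\mathbf w,\mathbf z)\prod_iP(w_i\mid w_{<i},z_{<i})}.$$
Given the order, the single query $\{\mathbf W,\mathbf Z,\{X\},\{Y\}\}$ justifies every step. For $h\ge2$ this query is inadmissible, since $\mathbf W\to\mathbf Z\to\mathbf W$. By contrast, the proof of Theorem 4 shows that a C-DAG of $G^*$ identifies the effect only if every covariate is a cluster by itself.

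## 7 Conclusions

Cluster-level information can deliver the full identification power of a causal diagram without eliciting that diagram. With boundedly many mediators and outcomes, the number of $m$-cluster graphs required is $n/m$ up to polylogarithmic factors. Requiring them to be acyclic squares this number. These results count answers and do not measure how hard an answer is to give.

Three questions remain open: the exact logarithmic factors, the complexity when both $k$ and $m$ grow, and whether randomization is necessary.

## References

- Aldridge, M.; Baldassini, L.; and Johnson, O. 2014. Group testing algorithms: Bounds and simulations. *IEEE Transactions on Information Theory*.
- Anand, T. V.; Ribeiro, A. H.; Tian, J.; and Bareinboim, E. 2023. Causal effect identification in cluster DAGs. *AAAI*. arXiv:2202.12263.
- Assadi, S.; Chakrabarty, D.; and Khanna, S. 2021. Graph connectivity and single element recovery via linear and OR queries. *ESA*. arXiv:2007.06098.
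- Baswana, S.; Khurana, S.; and Sarkar, S. 2012. Fully dynamic randomized algorithms for graph spanners. *ACM Transactions on Algorithms*.
- Beame, P.; Har-Peled, S.; Natarajan Ramamoorthy, S.; Rashtchian, C.; and Sinha, M. 2018. Edge estimation with independent set oracles. *ITCS*.
- Guo, F. R.; and Zhao, Q. 2023. Confounder selection via iterative graph expansion. arXiv:2309.06053.
- Huang, Y.; and Valtorta, M. 2006. Identifiability in causal Bayesian networks: A sound and complete algorithm. *AAAI*.
- Karger, D. R.; Klein, P. N.; and Tarjan, R. E. 1995. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*.
- Nykänen, J.; Tabell, O.; Tikka, S.; and Karvanen, J. 2026. Invariance of clustering operations in causal effect identification. arXiv:2610.03101.
- Pearl, J.; and Mackenzie, D. 2018. *The Book of Why*. Basic Books.
- Shpitser, I.; and Pearl, J. 2006. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
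- Tian, J. 2002. *Studies in Causal Reasoning and Learning*. Ph.D. thesis, UCLA.
- Tian, J.; and Pearl, J. 2002. A general identification condition for causal effects. *AAAI*.
- Tikka, S.; Helske, J.; and Karvanen, J. 2023. Clustering and structural robustness in causal diagrams. *Journal of Machine Learning Research*.
- Yvernes, C.; Devijver, E.; Ribeiro, A. H.; Clausel, M.; and Gaussier, E. 2025. Relaxing partition admissibility in Cluster-DAGs: A causal calculus with arbitrary variable clustering. arXiv:2511.01396.

## A Appendix: Proofs

### A.1 Pruning

**Proof of Lemma 1.** Suppose Step 2 of a phase deletes fewer than $b$ variables. Then no small deletion remains. The next phase therefore either deletes a c-component with more than $b$ variables, or deletes nothing and is the last. Thus any two consecutive phases that do not include the last delete at least $b$ variables, which gives the bound. The last phase deletes nothing, so no deletion applies. ∎

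**Proof of Lemma 2.** By acyclicity, every variable of $\mathbf S\setminus\mathbf R$ has a child in $\mathbf S$ if and only if every variable has a directed path to $\mathbf R$ in $G[\mathbf S]$. A directed pruning never deletes a variable on such a path, so it returns the ancestors of $\mathbf R$ in the initial $G[\mathbf S]$. We use it three times:

- From $(\mathbf V,\emptyset)$, it deletes all variables in reverse topological order.
- From $(\mathbf V\setminus\mathbf X,\mathbf Y)$, it returns $\mathbf D$.
- From $(\mathbf V,\mathbf X)$ with arrows reversed, it returns $De(\mathbf X)$.

We then compute the c-components of $G[\mathbf D]$. The set $\mathbf D^\circ=\mathbf D\setminus De(\mathbf X)$ is closed under taking parents, so $Q[\mathbf D^\circ]=P(\mathbf d^\circ)$. Each unaffected component $\mathbf R$ is a c-component of $G[\mathbf D^\circ]$, and (F3) gives $Q[\mathbf R]$.

For each affected component $\mathbf R$, run Prune$(\mathbf V,\mathbf R,b)$, updating an expression for $Q[\mathbf S]$ by (F2) and (F3). If some run returns $\mathbf S\ne\mathbf R$, then (F4) applies by Lemma 1, and we return FAIL. Otherwise (F1) gives an estimand. ∎

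### A.2 Edge questions

**Proof of Lemma 3.** An edge lies in the minimum spanning forest exactly when no path of lighter edges joins its endpoints. Deleting other vertices preserves this property, which proves the first claim.

For a bidirected edge $e$ of $G[\mathbf S_0]$, let $\tau(e)$ be the last $t$ for which $\mathbf S_t$ contains both endpoints. For $x\in(0,1)$, let $\mathcal B_e(x)$ be the following event: $G[\mathbf S_{\tau(e)}]$ has no bidirected path of length at least two between the endpoints of $e$ whose interior vertices all have priority below $x$. This event is independent of the priorities of the endpoints. Denote its probability by $\beta_e(x)$.

Suppose $e$ lies in some $T(\mathbf S_t)$, and let $x$ be the smaller priority of its endpoints. Then $e\in T(\mathbf S_{\tau(e)})$. Every edge of a path as above has an endpoint of priority below $x$, and so is lighter than $e$. Hence $\mathcal B_e(x)$ holds. The smaller priority has density at most $2$, so
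$$\Pr\Big(e\in\bigcup_tT(\mathbf S_t)\Big)\le2\int_0^1\beta_e(x)\,dx.\tag{1}$$

Now fix $x$. Call $e$ *critical* if both endpoints have priority below $x$ and $\mathcal B_e(x)$ holds. This has probability $x^2\beta_e(x)$.

The critical edges contain no cycle. Otherwise, take an edge $e$ of the cycle with the smallest $\tau(e)$. The whole cycle lies in $\mathbf S_{\tau(e)}$, and its remaining edges form a path that contradicts $\mathcal B_e(x)$.

The number of critical edges is therefore at most the number of vertices with priority below $x$. Taking expectations gives $x^2\sum_e\beta_e(x)\le xn$. Summing (1) over $e$, the expected size of the union is at most
$$2\int_0^1\min(n^2,n/x)\,dx=2n(1+\ln n).\qquad∎$$

**Proof of Lemma 4.** At each Step 1 we compute $T(\mathbf S)$ by Borůvka's method. We start from the surviving edges of the previous forest, or from no edges the first time. By Lemma 3, these edges belong to $T(\mathbf S)$.

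Initially all trees of this partial forest are unfinished. In each round, search on every unfinished tree. A tree with no outgoing edge is a c-component and is declared finished. Every edge found is the lightest across a cut, so it belongs to $T(\mathbf S)$ and is added. The number of unfinished trees at least halves in each round. Starting from $f$ trees, we thus use at most $2f$ searches in at most $1+\log_2n$ rounds. This proves the claim for a single subgraph and, with Lemma 1, the bound on rounds.

The number $f$ equals the number of edges added plus the number of c-components of $G[\mathbf S]$. Over the whole pruning, each edge is added at most once. The visited sets do not depend on $\pi$, so Lemma 3 bounds the expected number of additions by $O(n\log n)$. All c-components but one are deleted in each phase, so their total count is at most $n$ plus the number of phases. ∎

**Proof of Theorem 1.** Order all sets by priority. The lightest edge between disjoint sets $\mathbf A$ and $\mathbf B$ is found as follows.

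Ask whether $\mathbf A\leftrightarrow\mathbf B$. If so, use binary search on prefixes to find the first member of $\mathbf A$ with a sibling in $\mathbf B$, and the first member of $\mathbf B$ with a sibling in $\mathbf A$. Take the earlier of these two and find its first sibling on the other side by a third binary search. This uses $O(\log n)$ questions. Each has the form $\mathbf A'\leftrightarrow\mathbf B'$, where $\mathbf A'\subseteq\mathbf A$ and $\mathbf B'$ is an interval of $\mathbf B$.

Take $b=1$. By Lemma 4, all executions of Step 1 in a pruning cost $O(n\log^2n)$ questions in expectation. After Step 1 only one c-component remains, so Step 2 needs to know only which variables are childless. The same is true in a directed pruning.

For each $V\in\mathbf S$, maintain its first child in $\mathbf S$, or the fact that it has none. When that child is deleted, find the next by binary search. To count the updates, list the children of $V$ from last deleted to first deleted, with survivors at the front and ties broken independently of $\pi$. Whenever the $j$th child is present, so are the preceding $j-1$. It can therefore be selected only if it has the smallest priority among these $j$, which has probability $1/j$.

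Thus each variable needs $O(\log n)$ binary searches in expectation, and a pruning costs $O(n\log^2n)$ questions. Lemma 2 completes the proof. ∎

### A.3 Queries with $m$ clusters

**Proof of Lemma 5.** Label the searched sets $\mathbf A_i$ by distinct binary strings of length $\lceil\log_2(2b)\rceil$. For each position and bit value, let $I$ be the set of indices with that bit in that position, and let $\mathbf B=\mathbf S\setminus\bigcup_{i\in I}\mathbf A_i$. Every edge from $\mathbf A_i$ to $\mathbf S\setminus\mathbf A_i$ ends in $\mathbf B$ for some such split with $i\in I$. It therefore suffices, for each of the $O(\log n)$ splits, to find the lightest edge between $\mathbf A_i$ and $\mathbf B$ for all $i\in I$.

Run the corresponding binary searches from the proof of Theorem 1 in lockstep. At each step, at most $b$ intervals cut $\mathbf B$ into at most $2b+1$ pieces. Take as clusters these pieces, the sets $\mathbf A_i'$, and the rest of $\mathbf V$. There are at most $3b+2\le m$ clusters, and their graph answers all the current questions. Each split thus costs $O(\log n)$ queries. ∎

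**Proof of Lemma 6.** Keep the members of $\mathbf A$ as singleton clusters, which reveals all edges among them. Assign the members of $\mathbf B\setminus\mathbf A$ independently and uniformly to $2d$ buckets. Using $b$ buckets per query and one cluster for everything else, $\lceil2d/b\rceil$ queries reveal which buckets contain a neighbor of each $V\in\mathbf A$. Repeat this $\lceil10\log_2n\rceil$ times with fresh randomness.

For a given $V$, *clear* a variable $W$ if in some repetition its bucket contains no neighbor of $V$. Then *confirm* $W$ if in some repetition its bucket contains a neighbor and all its other members are cleared. Cleared variables are non-neighbors and confirmed variables are neighbors. Abort if some variable is neither.

Suppose all lists have at most $d$ entries. In each repetition, the bucket of $W$ contains no neighbor of $V$ other than possibly $W$ with probability at least $1/2$. Except with probability $n^2\cdot n^{-10}$, this happens at least once for every pair $(V,W)$. In that case all non-neighbors are cleared, and then all neighbors are confirmed. ∎

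**Proof of Theorem 2.** For $m\in\{3,4\}$, use Theorem 1. Otherwise let $b=\lfloor(m-2)/3\rfloor\ge m/7$. By Lemma 2, it suffices to perform each pruning, and one computation of c-components, with $O((n/b)\log^3n)$ queries in expectation.

*Step 1.* Divide each round of Lemma 4 into groups of $b$ searches and at most one smaller group. There are $O((n/b)\log n)$ groups in expectation, and each costs $O(\log^2n)$ queries by Lemma 5. The same bound covers the single computation of c-components.

*Step 2, given lists.* Suppose that, when Step 2 begins, every variable of $\mathbf S$ has a list of its children in $\mathbf S$ that either is known to be complete or has at least $2b$ entries. Suppose the same for siblings. We claim that the step then needs no queries.

Whenever the step selects a deletion, it has so far deleted fewer than $b$ variables. Hence a variable is childless exactly when its child list is known to be complete and all its entries have been deleted. A member of a c-component of size at most $b$ had at most $(b-1)+(b-1)<2b$ siblings when the step began, so its sibling list is known to be complete. These c-components are therefore exactly the connected sets of at most $b$ variables whose lists are known to be complete and contain no surviving variable outside the set. All small deletions can thus be read from the lists.

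*Maintaining the lists.* Set
$$L=\lceil4\log_2n\rceil,\qquad\mathbf P_i=\{V:\pi(V)\le2^{-i}\},\qquad d=8b+\lceil64\ln n\rceil.$$
Abort if $\mathbf P_L\ne\emptyset$, which has probability at most $n^{-3}$.

For each neighbor relation, give every variable a *level* $i$, initially $L$. Its list consists of its neighbors in $\mathbf S\cap\mathbf P_i$. It is initially empty, and deleted variables are removed from it. Before each Step 2, do the following for $i=L,\dots,1$: move every variable of $\mathbf S$ at level $i$ with fewer than $2b$ entries to level $i-1$, and recompute these lists by Lemma 6, in groups of at most $b$. Afterwards, every list either has at least $2b$ entries or is at level $0$, where it is complete.

Each variable moves at most $L$ times per relation. So each relation has at most $nL/b$ full groups overall, and at most $L$ smaller groups per phase. By Lemma 1, there are $O((n/b)\log n)$ groups. Each costs $O((d/b)\log n)=O(\log^2n)$ queries.

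*Probability of aborting.* Fix a pruning, a phase, a relation, a variable, and a level $i$. The variable's set $\mathbf N$ of neighbors in $\mathbf S$ at the start of Step 2 is determined by Algorithm 1 and does not depend on $\pi$. Given $|\mathbf N\cap\mathbf P_{i-1}|=s$, the size of $\mathbf N\cap\mathbf P_i$ is binomial with parameters $s$ and $1/2$.

A recomputed list can exceed $d$ entries only if $s>d$ and $|\mathbf N\cap\mathbf P_i|<2b<s/4$. By Hoeffding's inequality, this has probability at most $e^{-d/8}\le n^{-8}$. There are $O(n^3\log n)$ such choices and $O(n^2\log n)$ applications of Lemma 6. The total probability of aborting is therefore $O(n^{-3})$.

Upon an abort, learn $G$ with at most $n^2$ queries and solve the problem directly. This adds $O(1)$ to the expected cost, and the output is always correct. ∎

### A.4 Lower bounds

We use two standard arguments. In each construction, any unused variables are isolated.

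**Lemma 7 (Counting and sensitivity).** *Consider a procedure that is correct with probability at least $2/3$ and has expected cost at most $q$ on each diagram below.*

*(i) Suppose the effect is identifiable in $N$ diagrams, no two of which have a common estimand, and each query has at most $c$ possible answers. Then $c^{6q}\ge N/2$.*

*(ii) Suppose each of $G_1,\dots,G_N$ differs from $G$ in identifiability, and each allowed query distinguishes $G$ from at most $c$ of them. Then $q\ge N/(3c)$.*

*Proof.* (i) Stop the procedure if it exceeds $6q$ queries. By Markov's inequality, it remains correct with probability at least $1/2$. Some fixed choice of its coins is therefore correct on at least $N/2$ diagrams. These require distinct outputs, and at most $c^{6q}$ outputs are possible.

(ii) Run the procedure on $G$ and on $G_i$ with the same coins. The probabilities of FAIL differ by at least $1/3$. So, with probability at least $1/3$, the run on $G$ makes a query that distinguishes $G$ from $G_i$. Summing over $i$ gives $cq\ge N/3$. ∎

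**Proof of Theorem 3.** All variables are binary, and $\oplus$ denotes addition modulo 2. The $E_i$ are independent Bernoulli$(1/4)$ noises. Variables not mentioned in a model are independent fair coins.

*A family of size $2^{\Omega(n\log n)}$.* Let $h=\lfloor(n-2)/2\rfloor$. Permuting the names $Z_1,\dots,Z_h$ in $G^*$ gives $h!$ diagrams, each identifiable with $k=1$. Any two of them order some pair $W\in\mathbf W$, $Z\in\mathbf Z$ differently. Let $U_1$ and $U_2$ be the latent variables of $W\leftrightarrow X$ and $W\leftrightarrow Y$.

In the diagram with $W\to Z$, let $U_1,U_2$ be fair and set
$$W=U_1\oplus U_2\oplus E_1,\quad Z=W\oplus E_2,\quad X=Z\oplus U_1\oplus E_3,\quad Y=U_2\oplus E_4.$$
The resulting distribution $P$ is positive. We have $X=U_2\oplus E_1\oplus E_2\oplus E_3$. Thus $Z$, $X$, and $X\oplus Y$ are independent, the first two are fair, and the last is Bernoulli$(15/32)$. In this model, $P(Y=1\mid do(X=0))=1/2$.

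In the diagram with $Z\to W$, let $Z$ and $U_1$ be fair, and let $U_2$ be Bernoulli$(15/32)$. Set $X=U_1$ and $Y=X\oplus U_2$. Draw $W$ from $P(w\mid x,y,z)$, which is possible because its arguments $Z,U_1,U_2$ determine $(x,y,z)$. This model has the same distribution $P$, but its effect is $15/32$. The two diagrams therefore have no common estimand.

*A family of size $2^{\Omega(nk)}$, for $k\ge2$.* Let $\kappa=\min(k-1,\lfloor n/4\rfloor)$ and $h=n-2\kappa-2$. For $i\le h$ and $j\le\kappa$, take the edges
$$A_i\leftrightarrow X,\qquad Z_j\to X\to M_j\to Y,\qquad Z_j\leftrightarrow M_j.$$
Given a binary $h\times\kappa$ matrix $\theta$, add $A_i\to M_j$ if $\theta_{ij}=1$, and $A_i\leftrightarrow Z_j$ otherwise.

The affected components are $\{Y\}$ and the $\{M_j\}$, so there are at most $k$. The variable $Y$ has no sibling, so (F3) gives $Q[\{Y\}]$. Among the ancestors of $M_j$, its c-component is $\{M_j,Z_j\}$, in which $Z_j$ is childless. Thus (F2) and (F3) give $Q[\{M_j\}]$, and the effect is identifiable for every $\theta$.

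Take two matrices that differ at $(i,j)$, and drop the indices. In the diagram with $A\leftrightarrow Z$, let $U_1,U_2$ be Bernoulli$(1/4)$, let $U_3$ be fair, and set
$$A=U_1\oplus U_3,\quad Z=U_1\oplus U_2,\quad X=U_3,\quad M=U_2\oplus E_1,\quad Y=M\oplus E_2.$$
This distribution $P$ is positive. The variable $A$ is fair and independent of $Z$, and $M=A\oplus Z\oplus X\oplus E_1$. Here $P(Y=1\mid do(x))=7/16$.

In the diagram with $A\to M$, let $A=U'$ and $Z=U''$, where $U'$ and $U''$ are the latent variables of $A\leftrightarrow X$ and $Z\leftrightarrow M$, with the marginals of $A$ and $Z$ under $P$. Draw $X$ from $P(x\mid a,z)$ using $U'$ and $Z$. Set $M=A\oplus U''\oplus X\oplus E_1$ and $Y=M\oplus E_2$. The distribution is again $P$, but the effect is $1/2$. So no two of the $2^{h\kappa}$ diagrams have a common estimand.

Apply Lemma 7(i) to both families. Taking $c=2$ proves (a). An $m$-cluster query has at most $2^{2m^2}$ answers, which gives the second term of (b).

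*The term $n/m$.* Let $h=n-2$. Let $G$ consist of $X\to Y$, all edges $W_i\to X$, and the path
$$X\leftrightarrow W_1\leftrightarrow\dots\leftrightarrow W_h\leftrightarrow Y.$$
By (F4) with $\mathbf S=\mathbf V$, the effect is not identifiable. Let $G_i$ omit $W_i\to X$. In $G_i$ we can delete $W_i$, then the c-component of $X$, and then the remaining covariates, so the effect is identifiable. All these diagrams have $k=1$.

A query distinguishes $G$ from $G_i$ only if $W_i$ is the only covariate in its cluster. This holds for at most $m$ indices, so Lemma 7(ii) gives $q\ge(n-2)/(3m)$. ∎

**Proof of Theorem 4.** *Upper bounds.* Order the variables, topologically in case (a), and cut them into consecutive blocks of size $\lfloor(m-3)/2\rfloor$, the last possibly smaller. For each pair of blocks, make their members singletons and take the at most three remaining intervals as clusters. These $O((n/m)^2)$ queries are chosen in advance and reveal $G$. They are admissible when the order is topological. Asking about every pair of variables also reveals $G$.

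For the lower bounds, let $h=\lfloor(n-2)/2\rfloor$.

*Admissible queries.* For $i\le j$, let $G_{ij}$ be $G^*$ with $W_i\leftrightarrow Z_j$ added. By (F4) with $\mathbf S=\{W_i,Z_j,X,Y\}$, the effect is not identifiable in $G_{ij}$. These diagrams have the same directed edges as $G^*$, and hence the same topological orders and admissible partitions.

Each cluster of an admissible partition meets the directed path
$$W_1\to Z_1\to\dots\to W_h\to Z_h\to X\to Y$$
in an interval, because leaving a cluster and returning to it creates a cycle.

A query distinguishes $G^*$ from $G_{ij}$ only if $W_i$ and $Z_j$ lie in different clusters with no bidirected edge between them in $G^*$. If the interval of $W_i$ has another member, it contains a member of $\mathbf Z$, which is a sibling of $Z_j$. If the interval of $Z_j$ has another member, it contains $X$ or a member of $\mathbf W$, which is a sibling of $W_i$. Both intervals must therefore be singletons.

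One query thus distinguishes at most $m^2/4$ of the $h(h+1)/2$ diagrams from $G^*$, and Lemma 7(ii) gives $\Omega((n/m)^2)$. A question about one pair of variables distinguishes at most one of them, which gives $\Omega(n^2)$.

*Queries chosen in advance.* Let $\theta$ be a uniformly random binary $h\times h$ matrix. Take all edges $X\leftrightarrow W_a$ and $Z_c\leftrightarrow Y$, and add $W_a\leftrightarrow Z_c$ whenever $\theta_{ac}=1$. For a pair $(i,j)$, let the only directed edges be $W_i\to X$, $Z_j\to X$, and $X\to Y$. Then $k=1$.

Deleting childless covariates leaves $\{W_i,Z_j,X,Y\}$. If $\theta_{ij}=1$, then (F4) applies to this set. Otherwise we can delete $\{W_i,X\}$ and then $Z_j$, so the effect is identifiable.

The bidirected parts of the answers to $q$ queries form a string $\mu$ of at most $qm^2$ bits. It depends on $\theta$ and the coins, but not on $(i,j)$. From $\mu$ and the coins, one can complete the answers for any $(i,j)$ and so guess $\theta_{ij}$ with probability at least $2/3$. Let $H_2$ be the binary entropy function. Fano's inequality and subadditivity of entropy give
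$$h^2-qm^2\le H(\theta\mid\mu,\text{coins})\le h^2H_2(1/3).$$
Since $H_2(1/3)<1$, we conclude that $q=\Omega((n/m)^2)$. ∎
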